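# Sharp convergence orders for the finite-element approximation of an elliptic control problem with a creased state bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear finite elements with nodal state constraints for a linear-quadratic Neumann control problem on the unit square. The bound has a crease: the constraint is active along an arc, the multiplier has a density bounded away from zero on part of this arc, and the gap between bound and state grows linearly with the distance from it. On any geometrically refined sequence of quasi-uniform meshes, the order of the $L^2$-error of the control is at most $3/4$ for almost every position of the arc. It equals $3/4$ if the density is bounded and the bound is of class $W^{2,\infty}$ near the rest of the multiplier. Under the same conditions, a straight crease on uniform meshes yields exactly the order $3\kappa/(6\kappa-4)$, where $\kappa$ is the irrationality exponent of its slope. We also treat gaps that grow with a power between one and two. Explicit examples show that the regularity $W^{2,\infty}$ of the bound, under which the order $1-\varepsilon$ is known, cannot be weakened to $C^{1,\beta}$ for any $\beta<1$.

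**Keywords:** linear-quadratic optimal control problems, state constraints, finite elements, lower error bounds, Diophantine approximation.

## 1. Introduction

This paper is concerned with the error caused by imposing a pointwise state constraint only at the nodes of a mesh. On $\Omega=(0,1)^2$ we consider

$$
\text{(P)}\quad\begin{cases}\text{minimize}& \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\ \text{subject to}& -\Delta y+y=u\ \text{ in }\Omega,\quad \partial_ny=0\ \text{ on }\partial\Omega\\ \text{and}& y\le y_b\ \text{ in }\bar\Omega.\end{cases}
$$

For regular bounds, the approximation of such problems is well understood. Deckelnick and Hinze (2007) and Meyer (2008) obtained the order $1-\varepsilon$ for the control in two dimensions. The loss $h^{-\varepsilon}$ was later reduced to logarithmic factors or removed in various settings, see Casas, Mateos and Vexler (2014), Brenner and Sung (2017), Brenner, Gedicke and Sung (2020), and the survey by Brenner (2020). Vierling (2010) gave an example in which first order cannot be improved.

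Meyer's analysis isolates the role of the bound. If the constraint is imposed everywhere, his Theorem 3 needs only continuity of $y_b$. For nodal constraints, his Corollary 7 requires $y_b\in W^{2,\infty}(\Omega)$. The piecewise affine bound of his first numerical example violates this requirement, and he recovers the estimate by placing the kinks on mesh edges. Without such an alignment, the same technique gives only the order $1/2$ for Lipschitz bounds. Losses of this square-root type are familiar from semi-infinite programming (Still, 2001). To our knowledge, the true order for a bound with unaligned kinks has not been determined.

We determine it for problems in which the constraint is active along an arc, called the *crease*, and $y_b-\bar y$ grows like the $\lambda$-th power of the distance from the crease, $1\le\lambda<2$. A kink corresponds to $\lambda=1$. Our lower bounds require the multiplier to have a density bounded away from zero on part of the crease. Our upper bounds require in addition that this density is bounded and that $y_b$ is regular near the rest of the multiplier. Under these conditions we prove the following.

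- On *every* geometrically refined sequence of quasi-uniform meshes and for almost every position of the crease, the order is exactly $3\lambda/(3+\lambda)$ if $\lambda<3/2$. For a kink this is $3/4$. If $\lambda\ge3/2$, the order $1-\varepsilon$ persists for almost every position.
- For a straight crease with irrational slope on uniform meshes, the order is $3\lambda\kappa/(2\lambda+6\kappa-6)$ whenever this number is less than one. Here $\kappa\in[2,\infty]$ is the irrationality exponent of the slope.

Explicit examples satisfy all assumptions. They show that the worst order $\lambda/2$ is attained, and that for a bound which is the maximum of two affine functions, every order in $[1/2,3/4]$ occurs. Thus Meyer's Corollary 7 does not extend to any class $C^{1,\beta}$ with $\beta<1$.

The exponent $3/4$ can be explained heuristically. A box of length $\ell$ and width $w$ along the crease typically contains a node once $\ell w\approx h^2$. The state behaves like a plate, which sags by $\ell^3$ between supports at distance $\ell$. Equating $w$ and $\ell^3$ gives $\ell=h^{1/2}$, and the resulting error is $\ell^{3/2}$.

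Several of our tools are borrowed. The finite element error is removed by Meyer's two-way feasibility argument, and we use the fourth-order point of view of Brenner and Sung (2017). Nodes in randomly placed boxes are counted by the Fourier method of Kendall (1948) and Beck (1987), with a spherical average estimate of the type studied by Podkorytov (1991). For lattices, the resulting bound is akin to the free path estimates of Bourgain, Golse and Wennberg (1998). Uniform distribution along a hyperplane also governs the homogenization of second-order thin obstacle problems, see Lee, Strömqvist and Yoo (2013) and Karakhanyan and Strömqvist (2014).

Section 2 fixes the assumptions and Section 3 collects known facts. In Section 4, the error is bounded from both sides in terms of empty boxes along the crease. Section 5 evaluates these bounds on arbitrary meshes, and Section 6 on uniform ones. A discussion follows in Section 7, and the examples are constructed in Section 8.

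## 2. Notation and assumptions

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Let $A=-\Delta+1$, and let $S:u\mapsto y$ be the solution operator of the state equation. We fix $\alpha>0$, $M\ge1$ and $\lambda\in[1,2)$.

**ASSUMPTION 1.** *The data satisfy $\|y_d\|_{H^2(\Omega)}+\|y_b\|_{W^{1,\infty}(\Omega)}\le M$. The triangulations of $\Omega$ are conforming, shape regular and quasi-uniform with fixed constants, and $h$ is the largest element diameter.*

This assumption is in force throughout. Let $X_h$ be the set of nodes, $V_h$ the space of continuous piecewise linear functions, $I_h$ the nodal interpolation, and $S_h:L^2(\Omega)\to V_h$ the Galerkin approximation of $S$. There are at most $ch^{-2}$ nodes, and every point of $\bar\Omega$ lies within distance $h$ of one of them. The discrete problem is that of Meyer (2008, Corollary 7):

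$$
(\mathrm P^h)\quad\begin{cases}\text{minimize}& f_h(u):=\tfrac12\|S_hu-I_hy_d\|^2+\tfrac\alpha2\|u\|^2\\ \text{subject to}& u\in V_h\ \text{ and }\ S_hu\le y_b\ \text{ on }X_h.\end{cases}
$$

The solutions of (P) and $(\mathrm P^h)$ are denoted by $\bar u$ and $\bar u_h$. We put $\bar y=S\bar u$, write $\bar\mu$ for the multiplier of (P), and set
$$e_h:=\|\bar u-\bar u_h\|.$$

To describe the crease, we fix $a>0$ and a $C^3$-arc $\gamma:[-4a,4a]\to\mathbb R^2$, parametrized by arc length, such that
$$\Phi(s,t):=\gamma(s)+t\,\gamma'(s)^\perp$$
is a $C^2$-diffeomorphism of $\mathcal R:=[-4a,4a]\times[-a,a]$ onto its image. A *position* is a rigid motion $g(x)=R_\phi x+b$ for which $\Phi_g:=g\circ\Phi$ maps $\mathcal R$ into $\Omega$. The set $\mathcal G$ of positions is assumed to be non-empty and carries the finite measure $d\phi\,db$. For $k=1,2$, let $\sigma_k$ be the arc length measure on $\Phi_g([-ka,ka]\times\{0\})$.

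**ASSUMPTION 2** (crease at position $g$). *We have $\bar\mu\ge M^{-1}\sigma_1$ and*
$$M^{-1}|t|^\lambda\le(y_b-\bar y)(\Phi_g(s,t))\le M|t|^\lambda\qquad\forall\,(s,t)\in\mathcal R.$$

This condition is local, and it suffices for all lower bounds. The upper bounds also need information on the rest of the multiplier.

**ASSUMPTION 3.** *We have $\bar\mu=\mu_1+\mu_0$ with $0\le\mu_1\le M\sigma_2$ and $\mu_0\ge0$. On the set $\{x\in\Omega:\operatorname{dist}(x,\operatorname{supp}\mu_0)<a\}$, the $W^{2,\infty}$-norm of $y_b$ is at most $M$.*

### Notations

The *box* of length $\ell$ and half-width $w$ at $s$ is
$$B_g(s;\ell,w):=\Phi_g\big((s,s+\ell)\times(-w,w)\big).$$
It is called *empty* if it contains no node. Lengths $\ell$ will not exceed a constant $\ell_*\le a/8$, which depends only on $\Phi$ and is fixed in the proof of Lemma 6.

The number $\varepsilon\in(0,1/2)$ is arbitrary. The positive constants $c$ and $h_0$ may depend on $\alpha,M,\lambda,\Phi,\varepsilon$ and the mesh constants. They do not depend on $h$, on $g$, or otherwise on the data. We always assume $h\le h_0$.

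## 3. Known results

Even reflection turns the state equation into a periodic problem. Hence $S:L^p(\Omega)\to W^{2,p}(\Omega)$ is bounded for $1<p<\infty$. Moreover, $S1=S_h1=1$. We use the standard estimates

$$\|(S-S_h)u\|\le ch^2\|u\|,\qquad \|(S-S_h)u\|_\infty\le ch\|u\|,\tag{1}$$

$$\|(S-S_h)u\|_\infty\le c_p\,h^{2-2/p}|\log h|\,\|u\|_p,\qquad 2<p<\infty.\tag{2}$$

For (2), see Meyer (2008, Lemma 10 and Theorem 7). On the square, it also follows by reflecting the mesh and applying the interior estimates of Schatz and Wahlbin (1977).

For a compact set $X\subset\bar\Omega$, consider
$$(\mathrm P_X)\qquad\text{minimize }\ f(u):=\tfrac12\|Su-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to }\ Su\le y_b\text{ on }X.$$
The choice $X=\bar\Omega$ gives (P). The constant $\min y_b-1$ is a Slater point, so the Karush-Kuhn-Tucker theory applies (Casas, 1993). There is a unique solution $u_X$. A feasible control equals $u_X$ if and only if there is a non-negative measure $\mu_X$, supported in $\{x\in X:Su_X=y_b\}$, with

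$$\alpha(u_X,v)+(Su_X-y_d,Sv)+\int Sv\,d\mu_X=0\qquad\forall\,v\in L^2(\Omega).\tag{3}$$

Comparison with the Slater point bounds $\|u_X\|$, and $v=1$ in (3) then bounds the mass of $\mu_X$. Consequently $|(u_X,v)|\le c\|Sv\|_\infty\le c_p\|v\|_{p/(p-1)}$. Uniformly in $X$, we therefore have

$$\mu_X(\bar\Omega)\le c,\qquad \|u_X\|_p\le c_p\quad(2\le p<\infty).\tag{4}$$

## 4. Auxiliary results

Let $\tilde u_h$ and $\tilde\mu_h$ be the solution and multiplier of $(\mathrm P_{X_h})$. In this problem the constraint is nodal, but the state equation is exact. We put
$$E:=\|\tilde u_h-\bar u\|,\qquad z:=S(\tilde u_h-\bar u),$$
so that $\|z\|_{H^2(\Omega)}\le cE$. A node is called *active* if it belongs to $\operatorname{supp}\tilde\mu_h$. We have $z\le y_b-\bar y$ at all nodes, with equality at the active ones.

The first lemma adapts Meyer's two-way feasibility argument.

**LEMMA 1.** *There holds $|e_h-E|\le\|\bar u_h-\tilde u_h\|\le ch^{1-\varepsilon}$.*

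*Proof.* The function $S_hu$ depends only on the $L^2$-projection of $u$ onto $V_h$. Hence $\bar u_h$ remains optimal if $V_h$ is replaced by $L^2(\Omega)$ in $(\mathrm P^h)$. It is uniformly bounded in $L^2(\Omega)$, because the constant $\min y_b$ is feasible. On bounded subsets of $L^2(\Omega)$, the functionals $f$ and $f_h$ are uniformly Lipschitz continuous, and $|f-f_h|\le ch^2$.

Put $d=\|\bar u_h-\tilde u_h\|$, $d_1=\|(S-S_h)\tilde u_h\|_\infty$ and $d_2=\|(S-S_h)\bar u_h\|_\infty$. By (1), (2) and (4), we have $d_1\le ch^{2-2\varepsilon}$ and $d_2\le d_1+chd$. The control $\tilde u_h-d_1$ satisfies the discrete constraints, and $\bar u_h-d_2$ is feasible for $(\mathrm P_{X_h})$. Strong convexity gives
$$
\begin{aligned}
\tfrac\alpha2\|\bar u_h-d_2-\tilde u_h\|^2&\le f(\bar u_h-d_2)-f(\tilde u_h)\\
&\le f_h(\bar u_h)-f_h(\tilde u_h-d_1)+c(d_1+d_2+h^2)\le c(d_1+d_2+h^2).
\end{aligned}
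$$
Thus $d^2\le c(h^{2-2\varepsilon}+hd)$, which implies the claim. ∎

Subtracting the two instances of (3), we obtain

$$\alpha(Az,v)+(z,Sv)=\int Sv\,d(\bar\mu-\tilde\mu_h)\qquad\forall\,v\in L^2(\Omega).\tag{5}$$

We choose $v=Az$. Since $z\ge0$ at the active nodes,

$$\alpha E^2\le\int z\,d(\bar\mu-\tilde\mu_h)\le\int z\,d\bar\mu.\tag{6}$$

By (4), $\|S\tilde u_h-I_hS\tilde u_h\|_\infty\le ch^{2-2\varepsilon}$. Moreover, $I_hS\tilde u_h\le I_hy_b$ in $\bar\Omega$, and $\bar y=y_b$ on $\operatorname{supp}\bar\mu$. Hence

$$z\le ch^{2-2\varepsilon}+I_hy_b-y_b\qquad\text{on }\operatorname{supp}\bar\mu.\tag{7}$$

Together with Lemma 1, this gives the estimate that one expects from Meyer's analysis:

$$E+e_h\le c\big(h^{1-\varepsilon}+\|I_hy_b-y_b\|_\infty^{1/2}\big).\tag{8}$$

In particular, $E\le ch^{1/2}$.

From now on, Assumption 2 is in force. We write $\hat z=z\circ\Phi_g$ and $\zeta(s)=\hat z(s,0)$, and we set
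$$\delta:=\min\{1,\alpha/(8aM)\}\,E^2.$$

**LEMMA 2.** *If $\Phi_g(s,t)$ is a node, $(s,t)\in\mathcal R$, then $\zeta(s)\le2M|t|^\lambda+\delta$. If this node is active, then also $\zeta(s)\ge(2M)^{-1}|t|^\lambda-\delta$.*

*Proof.* Let $0<\vartheta<1$ and $1/p=\vartheta/2+(1-\vartheta)/4$, so that $p>2$. Sobolev's embedding, Hölder's inequality and (4) give
$$\|\nabla z\|_\infty\le c\|\tilde u_h-\bar u\|_p\le cE^\vartheta.$$
We claim that
$$|\hat z(s,t)-\zeta(s)|\le|t|\,\|\nabla z\|_\infty\le(2M)^{-1}|t|^\lambda+\delta.$$
For $\lambda=1$, this holds for small $h$ because $E\le ch^{1/2}$. For $\lambda>1$, Young's inequality gives it with $cE^{\vartheta\lambda/(\lambda-1)}$ in place of $\delta$. As $\lambda<2$, we can choose $\vartheta$ so that this exponent exceeds two, and the claim again follows for small $h$. Both assertions now result from Assumption 2. ∎

We shall use the following consequence of the Bramble-Hilbert lemma. If $Q\subset\mathcal R$ is a rectangle whose sides have lengths between $\ell$ and $5\ell$, there is an affine function $L$ with

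$$\|\hat z-L\|_{L^\infty(Q)}\le c_B\,\ell\,\|\hat z\|_{H^2(Q)}.\tag{9}$$

The next lemma bounds the error from above by the amount of empty boxes.

**LEMMA 3.** *Let Assumptions 2 and 3 hold. Let $\ell_j=2^j\ell_0$, $0\le j\le m$, with $0<\ell_m\le\ell_*$. Denote by $\beta_j$ the measure of the set of $s\in(-3a,3a)$ for which $B_g(s;\ell_j,\ell_j^{3/\lambda})$ is empty, and suppose that this set is void for $j=m$. Then*
$$E\le c\Big(h^{1-\varepsilon}+\ell_0^{3/2}+\sum_{j=0}^{m-1}\ell_j^{3/2}\beta_j^{1/2}\Big).$$

*Proof.* Let $Z_j$ consist of those $s\in[-2a,2a]$ for which $j$ is the smallest index such that both $B_g(s-\ell_j;\ell_j,\ell_j^{3/\lambda})$ and $B_g(s;\ell_j,\ell_j^{3/\lambda})$ contain a node. The sets $Z_0,\dots,Z_m$ partition $[-2a,2a]$, and $|Z_j|\le2\beta_{j-1}$ for $j\ge1$.

Let $s\in Z_j$. By Lemma 2, there are $s_-<s<s_+$ within distance $\ell_j$ of $s$ such that $\zeta(s_\pm)\le2M\ell_j^3+\delta$. An affine function on $[s_-,s_+]$ attains its maximum at an end point. Therefore (9), applied on $Q_j(s)=(s-\ell_j,s+\ell_j)\times(-\ell_j,\ell_j)$, yields
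$$\zeta(s)\le2M\ell_j^3+\delta+2c_B\ell_j\|\hat z\|_{H^2(Q_j(s))}.$$
By Fubini's theorem, $\int_{Z_j}\|\hat z\|^2_{H^2(Q_j(s))}\,ds\le c\,\ell_jE^2$. With $\Sigma:=\sum_j\ell_j^{3/2}|Z_j|^{1/2}$, the Cauchy-Schwarz inequality gives
$$\int z\,d\mu_1\le4aM\delta+c\sum_{j=0}^m\big(\ell_j^3|Z_j|+\ell_j^{3/2}|Z_j|^{1/2}E\big)\le\tfrac\alpha2E^2+c(\Sigma^2+\Sigma E).$$
Furthermore, $\int z\,d\mu_0\le ch^{2-2\varepsilon}$ by (7) and Assumption 3. Inserting both estimates in (6), we find $E\le c(\Sigma+h^{1-\varepsilon})$. ∎

We come to the central lemma. A node close to the crease holds the state down. If there is a gap next to it, the discrete multiplier has no node at which it could act there. Put $K:=9M(M+2)$.

**LEMMA 4.** *Let Assumption 2 hold, and let $0<r\le\ell\le\ell_*$ and $0<Kw\le a$. Let $Z$ be the set of all $s\in(-a/2,a/2)$ such that $B_g(s;\ell,w)$ contains a node and $B_g(s;r,Kw)$ is empty. Then*
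$$E^2\ge c\,\frac{|Z|}{\ell}\,\min\Big\{r^4,\frac{w^{2\lambda}}{\ell^2}\Big\}.$$

*Proof.* Put $W=w^\lambda$. The minimum is at most $r^2W/\ell\le\ell W$, so the assertion is clear if $E^2\ge W$. We may thus assume $\delta\le W$.

For $s\in Z$, let $Q(s)=(s-2\ell,s+3\ell)\times(-\ell,\ell)$ and $N(s)=\|\hat z\|_{H^2(Q(s))}$. Since $\int_ZN(s)^2\,ds\le c\,\ell E^2$, it suffices to show

$$N(s)\ge c\min\{r^2,W/\ell\}.\tag{10}$$

Suppose first that there is an interval $(s',s'+r)\subset(s-2\ell,s+3\ell)$ such that $B_g(s';r,r)$ contains no active node. By scaling a fixed bump function, we find a non-negative $\varphi\in C_c^2(B_g(s';r,r))$ with $\|\varphi\|_{H^2}\le c/r$ that equals one on $\Phi_g([s'+r/3,s'+2r/3]\times\{0\})$. Then (5) with $v=A\varphi$ gives
$$\frac r{3M}\le\int\varphi\,d\bar\mu=\alpha(Az,A\varphi)+(z,\varphi)\le\frac cr\,N(s),$$
and (10) follows.

Suppose now that each of these boxes contains an active node. We show that $c_B\ell N(s)>W$. Otherwise, (9) provides an affine function $L$ of one variable with $|\zeta-L|\le W$ on $(s-2\ell,s+3\ell)$. There are active nodes with first coordinates $s_-\in(s-2\ell,s-\ell)$ and $s_+\in(s+2\ell,s+3\ell)$. Let $s_0\in(s,s+\ell)$ be the first coordinate of a node in $B_g(s;\ell,w)$. Lemma 2 yields
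$$L(s_\pm)\ge-2W,\qquad L(s_0)\le(2M+2)W.$$
The points $s_\pm$ lie on opposite sides of $s_0$, at distance at least $\ell$. Hence $|L'|\le(2M+4)W/\ell$, and consequently
$$\zeta\le(4M+7)W\qquad\text{on }(s,s+\ell).$$
The box $B_g(s;r,r)$ also contains an active node. By Lemma 2, its second coordinate satisfies
$$|t|^\lambda\le2M(4M+8)W<KW\le(Kw)^\lambda.$$
This node lies in $B_g(s;r,Kw)$, which contradicts $s\in Z$. ∎

## 5. Convergence analysis

We now estimate how often a box is empty when its position varies. No arithmetic structure of the mesh is needed. We write $\hat\nu(\xi)=\int e^{-i\xi\cdot x}\,d\nu(x)$.

**LEMMA 5.** *There is a signed measure $\nu$ on $\bar\Omega$ such that $\nu(B)=-|B|$ for every Borel set $B\subset\Omega$ without nodes, and*
$$\int_{|\xi|\le\rho}|\hat\nu(\xi)|^2\,d\xi\le ch^2\rho^2\qquad\forall\,\rho>0.$$

*Proof.* Divide $\bar\Omega$ into closed squares $Q_k$ of a common side length between $2h$ and $4h$. Each $Q_k$ contains a node $x_k$. Let $\nu$ be the sum of point masses $|Q_k|$ at the $x_k$, minus Lebesgue measure on $\Omega$.

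Let $\psi\ge0$ be smooth, supported in the unit disc and of integral one. Put $\psi_\rho=\rho^2\psi(\rho\,\cdot)$. Then $|\hat\psi_\rho(\xi)|\ge1/2$ for $|\xi|\le\rho$, and
$$(\nu*\psi_\rho)(x)=\sum_k\int_{Q_k}\big(\psi_\rho(x-x_k)-\psi_\rho(x-x')\big)\,dx'.$$
If $h\rho\le1$, both the $L^1$-norm and the $L^\infty$-norm of this function are at most $ch\rho$. If $h\rho\ge1$, they are at most $c$ and $ch^2\rho^2$, respectively. In both cases $\|\nu*\psi_\rho\|^2_{L^2(\mathbb R^2)}\le ch^2\rho^2$, and Plancherel's theorem gives the claim. ∎

**LEMMA 6.** *Let $|s|<3a$, $0<\ell\le\ell_*$ and $0<w\le a$. Then*
$$\big|\{g\in\mathcal G:B_g(s;\ell,w)\text{ contains a node}\}\big|\le c\,\frac{\ell w}{h^2}.\tag{11}$$
*If $w\le\ell$, then also*
$$\big|\{g\in\mathcal G:B_g(s;\ell,w)\text{ is empty}\}\big|\le c\,\frac{h^2}{\ell w}.\tag{12}$$

*Proof.* Let $B=\Phi((s,s+\ell)\times(-w,w))$. Its area is comparable to $\ell w$. For a fixed rotation, a given node lies in $R_\phi B+b$ for a set of translations $b$ of measure $|B|$. Summation over the nodes proves (11).

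For (12), put $e_\phi=(\cos\phi,\sin\phi)$. We first show

$$\int_0^{2\pi}|\hat1_B(\rho e_\phi)|^2\,d\phi\le c\,\frac\ell\rho\,\min\{w,\rho^{-1}\}^2.\tag{13}$$

Let $x(\tau)$ be a coordinate line of $\Phi$, where $\tau$ ranges over an interval of length at most $2\ell$. Let $\chi$ be a real weight with bounded $C^1$-norm. With the Bessel function $J_0$, we have
$$\int_0^{2\pi}\Big|\int e^{-i\rho e_\phi\cdot x(\tau)}\chi(\tau)\,d\tau\Big|^2d\phi=2\pi\iint J_0\big(\rho|x(\tau)-x(\tau')|\big)\chi(\tau)\chi(\tau')\,d\tau\,d\tau'.$$
The coordinate lines are uniformly $C^2$ and regular. If $\ell_*$ is small enough, then on either side of $\tau'$ the function $d(\tau)=|x(\tau)-x(\tau')|$ satisfies $|d'|\ge1/c$ and $|d''|\le c$. As $J_0$ has a bounded primitive, an integration by parts bounds the inner integral by $c/\rho$. The whole expression is therefore at most $c\,\ell/\rho$.

Now write $\hat1_B$ as an integral over $t\in(-w,w)$ of integrals along the lines $\Phi(\cdot,t)$, with weight $|\det D\Phi|$. Minkowski's inequality bounds the left-hand side of (13) by $cw^2\ell/\rho$. On the other hand, the divergence theorem expresses $\hat1_B(\rho e_\phi)$ as $\rho^{-1}$ times integrals over the four sides of $B$, weighted with the components of the normal. Since $w\le\ell$, this gives the bound $c\rho^{-2}\ell/\rho$. Thus (13) holds.

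We apply Plancherel's theorem in $b$, decompose into dyadic annuli, and use (13) and Lemma 5:
$$\int_0^{2\pi}\!\!\int_{\mathbb R^2}\nu(R_\phi B+b)^2\,db\,d\phi\le c\sum_{j\in\mathbb Z}h^22^{2j}\,\frac{\ell}{2^j}\min\{w,2^{-j}\}^2\le ch^2\ell w.$$
For every position with an empty box, the integrand equals $|B|^2$. Chebyshev's inequality yields (12). ∎

We can now prove the main result for arbitrary meshes. Let
$$\omega_\lambda:=\frac{3\lambda}{3+\lambda}.$$
Note that $\omega_1=3/4$, and that $\omega_\lambda<1$ if and only if $\lambda<3/2$.

**THEOREM 1.** *Consider any mesh that satisfies Assumption 1, with $h\le h_0$.*

*(a) There is a function $U_h$ on $\mathcal G$, independent of the data, with*
$$\|U_h\|_{L^2(\mathcal G)}\le ch^{\min\{\omega_\lambda,\,1-\varepsilon\}},$$
*such that $e_h\le c\,U_h(g)$ for every problem that satisfies Assumptions 2 and 3 at position $g$.*

*(b) Let $\lambda<3/2$ and $h^{(1-\omega_\lambda)/5}\le\eta\le1$. There is a set $\mathcal N\subset\mathcal G$ of measure at most $c\eta$, depending on the data only through $M$, such that*
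$$e_h\ge c\,\eta^{5/2}h^{\omega_\lambda}$$
*for every problem that satisfies Assumption 2 at a position $g\notin\mathcal N$.*

*Proof.* Put $\ell_0=h^{2\omega_\lambda/3}$ and $w=\ell_0^{3/\lambda}$. Then $\ell_0w=h^2$ and $\ell_0^{3/2}=h^{\omega_\lambda}$.

(a) There is a constant $C_0\ge1$ such that every box whose length and half-width are at least $C_0h$ contains a closed disc of radius $h$, and hence a node. Let $m$ be the first index with $\ell_m^{3/\lambda}\ge C_0h$. Then $\ell_m\le ch^{\lambda/3}\le\ell_*$ and $m\le c|\log h|$. Let $U_h(g)$ be the expression in parentheses in Lemma 3. Lemmas 1 and 3 give $e_h\le cU_h(g)$.

By (12) and Fubini's theorem, $\int_{\mathcal G}\beta_j\,dg\le ch^2\ell_j^{-1-3/\lambda}$. Hence
$$\|U_h\|_{L^2(\mathcal G)}\le c\Big(h^{1-\varepsilon}+h^{\omega_\lambda}+h\sum_{j<m}\ell_j^{\,1-3/(2\lambda)}\Big).$$
For $\lambda<3/2$, the last term is at most $ch\,\ell_0^{1-3/(2\lambda)}=ch^{\omega_\lambda}$. For $\lambda\ge3/2$, it is at most $ch|\log h|$.

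(b) We apply Lemma 4 with $\ell=\ell_0/\eta$ and $r=\eta\ell_0$. The restriction on $\eta$ ensures that $\ell\le\ell_*$ for small $h$. For a fixed $s\in(-a/2,a/2)$, (11) and (12) show that the positions with $s\notin Z$ have measure at most
$$c\Big(\frac{h^2}{\ell w}+\frac{rKw}{h^2}\Big)\le c\eta.$$
By Fubini's theorem and Markov's inequality, the set $\mathcal N$ of positions with $|Z|<a/2$ has measure at most $c\eta$. For $g\notin\mathcal N$, Lemma 4 gives
$$E^2\ge c\,\frac\eta{\ell_0}\min\{\eta^4\ell_0^4,\eta^2\ell_0^4\}=c\,\eta^5h^{2\omega_\lambda}.$$
Finally, $\eta^{5/2}h^{\omega_\lambda}\ge h^{(1+\omega_\lambda)/2}$. The error in Lemma 1 is therefore negligible if we choose $\varepsilon<(1-\omega_\lambda)/2$. ∎

**COROLLARY 1.** *Fix a sequence of meshes satisfying Assumption 1, whose sizes $h_j$ decay at least geometrically. There is a null set in $\mathcal G$, independent of the data, such that the following holds for every problem satisfying Assumption 2 at a position outside this set.*

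*(a) If $\lambda<3/2$, then $\limsup_{j\to\infty}\log e_{h_j}/\log h_j\le\omega_\lambda$. If Assumption 3 holds as well, the limit exists and equals $\omega_\lambda$.*

*(b) If $\lambda\ge3/2$ and Assumption 3 holds, then $e_{h_j}=O(h_j^{1-\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* For large $k\in\mathbb N$, put $\eta_j=h_j^{1/k}$. This sequence is summable. Apply the Borel-Cantelli lemma to the sets where $U_{h_j}>\eta_j^{-1/2}\|U_{h_j}\|_{L^2(\mathcal G)}$ and, if $\lambda<3/2$, to the sets $\mathcal N$ of Theorem 1(b). Then take the union of the resulting null sets over all $k$, all $M\in\mathbb N$ and all rational $\varepsilon$. ∎

## 6. Straight creases on uniform meshes

On uniform meshes the exceptional positions can be described. In this section $X_h=H\mathbb Z^2\cap\bar\Omega$, where $1/H$ runs through $\mathbb N$ and $h=\sqrt2H$. The crease is a segment of a line $x_2=\theta x_1+b_0$ with irrational slope $\theta$. Constants may now depend on $\theta$.

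We recall some facts on the convergents $p_k/q_k$ of $\theta$ (see Khinchin, 1964, and Bugeaud, 2004). They are in lowest terms, $q_{k+2}\ge2q_k$, and

$$\frac1{2q_{k+1}}<|q_k\theta-p_k|<\frac1{q_{k+1}}.\tag{14}$$

The irrationality exponent of $\theta$ is
$$\kappa=1+\limsup_{k\to\infty}\frac{\log q_{k+1}}{\log q_k}\in[2,\infty].$$
Each value in $[2,\infty]$ is attained on a dense set of slopes, and $\kappa=2$ for almost all $\theta$. The slope is *badly approximable* if $q_{k+1}/q_k$ is bounded. Quadratic irrationals have this property.

**LEMMA 7.** *Let $p/q$ be a convergent, and let $q'$ be the denominator of the next one. Put $C_1=\sqrt{1+\theta^2}+4$ and $C_2=|\theta|+2$.*

*(a) Every box with $\ell\ge C_1Hq$ and $w\ge2H/q$ contains a node.*

*(b) If $Hq'$ is sufficiently small, then $B_g(s;Hq'/8,H/(8C_2q))$ is empty for a set of $s\in(-a/2,a/2)$ of measure at least $a/8$.*

*Proof.* (a) Remove a piece of length $2H$ from each end of the center line of the box. The remaining segment meets $q$ consecutive grid lines $x_1=Hj$, say for $j=j_0+i$ with $0\le i<q$. The numbers $ip/q$ run through all multiples of $1/q$ modulo one, and $|i\theta-ip/q|<1/q$. Hence one of the numbers $\theta j+b_0/H$ lies within $3/(2q)$ of an integer. The corresponding grid point is at distance less than $2H/q$ from the shortened segment, so it belongs to the box.

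(b) The function $F(x)=(qx_2-px_1)/H$ takes integer values at the nodes. We have $F(\Phi_g(s,t))=F_0+F_1s+F_2t$ with
$$|F_1|=\frac{|q\theta-p|}{H\sqrt{1+\theta^2}},\qquad|F_2|\le\frac{C_2q}H.$$
By (14), $Hq'\le1/|F_1|\le cHq'$. Suppose that $F_0+F_1s\in[1/4,1/2]+\mathbb Z$. On the box in question, $F$ differs from this value by less than $1/4$, so the box is empty. These values of $s$ fill a quarter of each period of length $1/|F_1|$. The claim follows as soon as this period is at most $a/2$. ∎

We define
$$\omega(\lambda,\kappa):=\frac{3\lambda\kappa}{2(\lambda+3\kappa-3)},\qquad\omega(\lambda,\infty):=\frac\lambda2.$$
This is a decreasing function of $\kappa$, and $\omega(\lambda,2)=\omega_\lambda$. By the *order* of a problem we mean $\liminf_{h\to0}\log e_h/\log h$, that is, the supremum of all $\omega$ with $e_h=O(h^\omega)$.

**THEOREM 2.** *Consider a fixed problem that satisfies Assumptions 2 and 3 with a straight crease of irrational slope $\theta$, discretized on uniform meshes.*

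*(a) If $\omega(\lambda,\kappa)<1$, the order equals $\omega(\lambda,\kappa)$. Otherwise it is at least one. In particular, for $\lambda=1$ the order is*
$$\frac{3\kappa}{6\kappa-4}\in\Big[\frac12,\frac34\Big].$$

*(b) Let $\lambda<3/2$. Then $e_h=O(h^{\omega_\lambda})$ if and only if $\theta$ is badly approximable. In that case, $c^{-1}h^{\omega_\lambda}\le e_h\le ch^{\omega_\lambda}$ for all $h\le h_0$.*

*Proof. Upper bounds.* Let $q$ be the denominator of a convergent, with $Hq$ small. By Lemma 7(a), we may apply Lemma 3 with $m=0$ and $\ell_0=\max\{C_1Hq,(2H/q)^{\lambda/3}\}$. This gives

$$E^2\le c\big(h^{2-2\varepsilon}+(Hq)^3+(H/q)^\lambda\big).\tag{15}$$

The choice $q=q_0=1$ yields the order $\lambda/2$, which settles the upper bound for $\kappa=\infty$. Suppose next that $q_{k+1}\le cq_k^\tau$ for all $k$. This holds for every $\tau>\kappa-1$, and for $\tau=1$ if $\theta$ is badly approximable. Choose $q=q_k$ such that
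$$q_k\le H^{-\tau(3-\lambda)/(\lambda+3\tau)}<q_{k+1}.$$
Then $1/q\le cH^{(3-\lambda)/(\lambda+3\tau)}$. Each of the last two terms in (15) is bounded by
$$cH^{3\lambda(1+\tau)/(\lambda+3\tau)}=cH^{2\omega(\lambda,1+\tau)}.$$
With Lemma 1, all upper bounds follow.

*Lower bounds.* Put $\Lambda=16C_2K$. Let $q<q'$ be consecutive denominators, and let $q''\ge\Lambda q$ be a denominator for which $Hq''$ is small. Then $q''\ge q'$. We apply Lemma 4 with
$$\ell=C_1Hq'',\qquad r=\frac{Hq'}8,\qquad w=\frac H{8C_2Kq}\ge\frac{2H}{q''}.$$
Lemma 7 shows that $|Z|\ge a/8$, and hence

$$E^2\ge\frac c{Hq''}\min\Big\{(Hq')^4,\frac{(H/q)^{2\lambda}}{(Hq'')^2}\Big\}.\tag{16}$$

If $\theta$ is badly approximable, then for every small $H$ we can choose $q,q',q''$ comparable to $H^{-(3-\lambda)/(3+\lambda)}$. In this case (16) reads $E\ge ch^{\omega_\lambda}$.

Otherwise, there is a sequence of pairs $q<q'$ with $q'/q\to\infty$. If $\kappa>2$ and $1<\tau<\kappa-1$, we may also require $q'\ge q^\tau$. We take $q''=q'$ and let $1/H$ be the smallest integer with
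$$H^{-(3-\lambda)}\ge q^\lambda(q')^3.$$
Then $(Hq')^3$ and $(H/q)^\lambda$ are comparable. In particular $Hq'\to0$, and (16) becomes $E^2\ge c(H/q)^\lambda$. By the choice of $H$,
$$\frac1q\ge cH^{(3-\lambda)/(3+\lambda)}\Big(\frac{q'}q\Big)^{3/(3+\lambda)},$$
so that $E/h^{\omega_\lambda}\to\infty$ along this sequence of meshes. If $q'\ge q^\tau$, we also have $1/q\ge H^{(3-\lambda)/(\lambda+3\tau)}$, and thus $E\ge ch^{\omega(\lambda,1+\tau)}$.

By Lemma 1, each of these lower bounds carries over to $e_h$ whenever its exponent is less than one. Letting $\tau\uparrow\kappa-1$ completes the proof. ∎

## 7. Discussion of the error estimates

### 7.1. The source of the loss and a remedy

The lower bounds were proved for $(\mathrm P_{X_h})$, in which neither the control nor the state equation is discretized. The loss of order is therefore caused by the location of the constraint points alone. It can be avoided by a small number of additional constraints, without changing the mesh.

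**COROLLARY 2.** *Let Assumptions 2 and 3 hold, and impose the constraint in $(\mathrm P^h)$ also at the points $\Phi_g(jh^{2/3},0)$, where $j\in\mathbb Z$ and $|j|h^{2/3}\le4a$. Then $e_h\le ch^{1-\varepsilon}$ for every position $g$ and every mesh satisfying Assumption 1.*

*Proof.* The proofs of Lemmas 1 to 3 remain valid for any finite set of constraint points containing $X_h$, if all these points are regarded as nodes. Now every box of length $2h^{2/3}$ contains such a point. Apply Lemma 3 with $m=0$ and $\ell_0=2h^{2/3}$. ∎

### 7.2. Scope

Our results concern the $L^2$-error of the control in two dimensions, without control constraints. We make no claim about the sharp order for the state. For $\lambda\ge3/2$, we do not decide whether the order at a typical position exceeds one.

## 8. Examples

The following family shows that the assumptions can be met with very simple bounds. Let $\gamma(s)=(s,0)$ and $a=1/10$, so that the crease may have any direction. For $g\in\mathcal G$, we use the Cartesian coordinates $(s,t)=g^{-1}(x)$ on all of $\bar\Omega$ and put
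$$y_b=|t|^\lambda.$$
For $\lambda=1$, this is the maximum of two affine functions. For $\lambda>1$, it belongs to $C^{1,\lambda-1}(\bar\Omega)$.

### 8.1. Construction of the solution

Choose $\chi\in C_c^\infty(-2a,2a)$ with $\chi\ge0$ and $\chi=1$ on $[-a,a]$. Choose $\chi_0\in C_c^\infty(-a,a)$ with $\chi_0=1$ near zero. Define
$$\bar y=-k\,\chi_0(t)\Big(\chi(s)|t|^3+\tfrac1{10}\big(\chi(s)-\chi''(s)\big)|t|^5\Big),\qquad\bar u=A\bar y,$$
where $k>0$ is so small that $|\bar y|\le|t|^\lambda/2$. We have
$$A^2=\partial_t^4+2(\partial_s^2-1)\partial_t^2+(\partial_s^2-1)^2,$$
and the terms proportional to $|t|$ in $A^2\bar y$ cancel near $t=0$. Therefore
$$A^2\bar y=-12k\,\chi\,\sigma_2+F\qquad\text{with }F\in W^{3,\infty}(\Omega).$$
Set
$$y_d=\bar y+\alpha F\in W^{3,\infty}(\Omega),\qquad\bar\mu=12\alpha k\,\chi\,\sigma_2.$$
Then $\alpha A\bar u+\bar y-y_d+\bar\mu=0$. Since $\bar y$ has compact support in $\Omega$, we have $\bar y=S\bar u$, and (3) holds. The state is feasible and equals $y_b$ on $\operatorname{supp}\bar\mu$. Thus $\bar u$ solves (P). Assumptions 1 to 3 hold with $\mu_0=0$ and a constant $M$ independent of $g$.

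**COROLLARY 3.** *On uniform meshes, these examples have the following properties.*

*(a) If $\lambda\in[1,2)$ and the slope has $\kappa=\infty$, the order is exactly $\lambda/2$.*

*(b) For $\lambda=1$, every number in $[1/2,3/4]$ is the order for a dense set of slopes.*

*Proof.* Both statements are special cases of Theorem 2. ∎

By (8), the order is at least $1/2$ for every Lipschitz bound and at least $(1+\beta)/2$ for every bound in $C^{1,\beta}(\bar\Omega)$, $0<\beta<1$. Part (a) shows that none of these exponents can be improved. In particular, $W^{2,\infty}(\Omega)$ cannot be replaced by any of these classes in Corollary 7 of Meyer (2008).

**REMARK 1.** The control $\bar u$ is Lipschitz continuous and of class $W^{2,\infty}$ on each side of the line $t=0$. Hence $\|\bar u-I_h\bar u\|\le ch^{3/2}$. For $\lambda=1$, the typical order $3/4$ is only half the order of this interpolation estimate.

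### 8.2. Rational slopes

It remains to consider the directions excluded from Theorem 2. The crease need not pass through any node.

**THEOREM 3.** *If the crease in the example has a rational slope or is vertical, then $e_h\le ch^{1-\varepsilon}$ on uniform meshes, with a constant depending on the slope.*

*Proof.* The lattice $H\mathbb Z^2$ lies on equidistant lines parallel to the crease. On each of them, consecutive lattice points are at most $ch$ apart. Let $t=t_0$ be such a line with $d:=|t_0|$ minimal. Then $d\le h$, and $|t|\ge d$ at every node. Put $\bar m=\bar\mu(\bar\Omega)$.

At every node we have $y_b-\bar y\ge d^\lambda-ch^3$. For $|t|\le2d$ this follows from $|\bar y|\le c|t|^3$, and for $|t|\ge2d$ it follows from $|\bar y|\le|t|^\lambda/2$. Moreover, (5) with $v=1$ gives $|\tilde\mu_h(\bar\Omega)-\bar m|\le cE$. Hence
$$\int z\,d\tilde\mu_h\ge d^\lambda\bar m-c(hE+h^3).$$

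At the nodes on the line $t=t_0$, we have $z\le d^\lambda+ch^3$. Using (9) between consecutive nodes, as in the proof of Lemma 3, we obtain
$$\hat z(s,t_0)\le d^\lambda+ch^3+ch\|\hat z\|_{H^2(Q(s))}\qquad(|s|\le2a),$$
where $Q(s)$ is a square of side $ch$ centered at $(s,t_0)$. The trace theorem, applied to $\partial_t\hat z$, gives $\|\hat z(\cdot,t_0)-\zeta\|_{L^2(-2a,2a)}\le chE$. Integration against the bounded density of $\bar\mu$ yields
$$\int z\,d\bar\mu\le d^\lambda\bar m+c(hE+h^3).$$
The terms $d^\lambda\bar m$ cancel in (6), so that $E^2\le c(hE+h^3)$. Thus $E\le ch$, and Lemma 1 finishes the proof. ∎

For the piecewise affine bound $y_b=|t|$, the order on uniform meshes is therefore at least one for every rational slope and at most $3/4$ for every irrational slope.
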